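# Relevance Tests as Instruments: Equivalence of Detection and Causal Estimation for Bounded or Gaussian Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when weak and possibly nonlinear instruments can be combined to estimate a constant causal effect. Suppose that the exposure is bounded with known mean, and that the structural error has conditional mean zero and bounded conditional variance. For an arbitrary class of first stages, honest confidence sets of vanishing length exist if and only if instrument relevance can be consistently detected. The same holds for consistent point estimation, up to a factor arbitrarily close to one in the size of the first stage. The proof converts any relevance test, used as a black box, into a single valid instrument. A powerful test of level α gives an estimation error of order $\{\log(1/\alpha)\}^{-1/2}$, and a reverse conversion gives a corresponding lower bound. For the purpose of consistency, both conversions run in polynomial time. In the Gaussian model with known error covariance, every first-stage test is exactly the one-sided $t$-test of a single instrument whose Anderson–Rubin statistic is exactly normal. For a sparse additive model in independent instruments we find the sharp boundary for consistent estimation. An average of marginal regressions attains it, including in a region where no short list of selected instruments can be expected to contain a relevant one.

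**Keywords:** Detection boundary, Instrumental variable, Model averaging, Nonparametric regression, Weak identification.

## 1 Introduction

Observational studies often supply many instrumental variables (IVs), each related to the exposure weakly and in an unknown way. Chen, Jiang and Li (2023) propose to fit one nonparametric regression per instrument and to average the fits. Their aim is that instruments which are of little use separately should support inference together. This raises a question that comes before the choice of any method: for which collections of weak nonlinear instruments is that possible?

The answer is known for linear first stages without further structure. A fixed number of instruments requires a diverging concentration parameter (Staiger and Stock, 1997). With $K$ instruments, the concentration parameter must grow faster than $\sqrt K$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022).

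For sparse or nonparametric first stages, the literature mainly studies given procedures. Belloni et al. (2012), Chen, Chen and Lewis (2020) and Chen, Jiang and Li (2023) assume that the first stage, or a projection of it, can be estimated accurately. Guo, Zheng and Bühlmann (2022) measure instrument strength relative to a fitted learner. Meng (2026) and Yu (2026) study confidence sets that remain valid when a learned instrument is weak. Zhao et al. (2019) and Ye, Shao and Kang (2021) combine many weak genetic instruments.

We give a criterion for every class of first stages, for bounded exposures and for Gaussian errors with known covariance. The effect can be estimated when the hypothesis of irrelevance can be consistently rejected, and essentially only then. The $\sqrt K$ rule is a special case, since it is the consistency condition for the chi-squared test.

For honest confidence sets, necessity follows from the argument of Gleser and Hwang (1987) and Dufour (1997). Sufficiency is the main contribution. A test returns one bit, and it can succeed when no relevant instrument can be named. Applying the test to $Y-bX$ and inverting does not solve the problem either. The signal in that residual is proportional to $\beta-b$, so it falls below the detection boundary as $b$ approaches the true effect $\beta$. We instead extract an instrument from the test itself. We also show how to extract a test from any estimator of $\beta$.

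Several ingredients are classical. Tests can be represented by betting or prediction strategies (Ville, 1939; Cover, 1965; Rakhlin and Sridharan, 2017), and Yao (1982) turns a distinguisher into a predictor. Keeping an observation out of its own instrument is the principle of split-sample IV (Angrist and Krueger, 1995). Our Gaussian construction uses a martingale from proofs of Gaussian isoperimetry and noise stability (Barthe and Maurey, 2000; Eldan, 2015). The reverse conversion uses strong data processing (Ahlswede and Gács, 1976). To our knowledge, the resulting equivalence for IV regression is new.

## 2 Methods

We observe $n$ independent copies of $(Y,X,\mathbb Z)$, where

$$Y=\mu+X\beta+\epsilon,\qquad X=p+m(\mathbb Z)+e. \tag{1}$$

The instrument $\mathbb Z$ takes values in an arbitrary measurable space, and $\mathbf Z=(\mathbb Z_1,\dots,\mathbb Z_n)$. Except in Section 2.3, we assume the following conditions.

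(C1) $0\le X\le1$, $E(e\mid\mathbb Z)=0$ and $Em(\mathbb Z)=0$. The mean $p\in(0,1)$ is fixed and known.

(C2) $E(\epsilon\mid\mathbb Z)=0$ and $E(\epsilon^2\mid\mathbb Z)\le\sigma^2$ for a given constant $\sigma>0$.

The errors may be heteroskedastic and arbitrarily dependent on each other. No relevance condition is imposed.

A *first stage* is a pair consisting of a law for $\mathbb Z$ and a function $m$. Let $\mathcal M$ be any set of first stages, and let $t\mathcal M$ be obtained by replacing each $m$ by $tm$. A statement holds *over* $\mathcal M$ if it holds uniformly in $\mu$, $\beta$ and all laws satisfying (C1) and (C2) with first stage in $\mathcal M$.

Draw $D_i\sim\mathrm{Bernoulli}(X_i)$ independently, so that $P(D_i=1\mid\mathbf Z)=p+m(\mathbb Z_i)$. A binary exposure has $D_i=X_i$. Since binary exposures belong to the model, this rounding loses nothing in the worst case.

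A *relevance test* is a function $\phi(\mathbf D,\mathbf Z)\in\{0,1\}$. Any random seed that it uses is regarded as part of $\mathbf Z$. Its *level* is its largest rejection probability when $m=0$ and the instrument law is one appearing in $\mathcal M$. Its *power* is its smallest rejection probability over $\mathcal M$. A sequence $\mathcal M_n$ is *detectable* if there are tests with level tending to zero and power tending to one.

### 2.1 From Tests to Instruments: Bounded Exposure

Fix a test $\phi$ and a number $\alpha\le e^{-6}$. Put

$$\ell=\log(1/\alpha),\qquad \kappa=\min(p,1-p),\qquad q=4\ell/\kappa^3.$$

Let $h_i$ be the probability that $\phi$ rejects when $\mathbf Z,D_1,\dots,D_i$ are held fixed and the later exposures are replaced by independent Bernoulli$(p)$ draws. Thus $h_n=\phi$, and $h_0$ is the conditional size given $\mathbf Z$. Write $h_i^x$ for the value of $h_i$ when $D_i$ is set to $x$, and define

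$$b_i=\frac{h_i^1-h_i^0}{h_{i-1}+\alpha}. \tag{2}$$

This measures how much the test would gain if subject $i$ were exposed. Let $\hat b_i$ equal $b_i$, or be any approximation computed from $\mathbf Z,D_1,\dots,D_{i-1}$ and independent simulation noise. Our instrument is

$$w_i=\frac{\sqrt q\,\hat b_i}{q+Q_i},\qquad Q_i=\sum_{j\le i}\hat b_j^2, \tag{3}$$

and the second stage is ordinary IV regression:

$$U=\sum_iw_i(Y_i-\bar Y),\qquad V=\sum_iw_i(X_i-\bar X),\qquad \hat\beta=U/V.$$

We set $\hat\beta=0$ if $V=0$. Define the event

$$\mathcal E=\{\phi=1,\ h_0\le\alpha,\ \max_i|\hat b_i-b_i|\le1/n\}.$$

**Theorem 1** *Under (C1) and (C2), the following hold for every $n$ and every test $\phi$.*

*(i) $\sum_iw_i^2\le1$ and $E(U-\beta V)^2\le4\sigma^2$. Hence, whatever the strength of the instruments, the set $\{b:|U-bV|\le2\sigma/\sqrt\gamma\}$ contains $\beta$ with probability at least $1-\gamma$.*

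*(ii) On $\mathcal E$ we have $\sum_iw_i(D_i-p)\ge\frac14\sqrt{\kappa^3\ell}$. Moreover,*

$$P\Big(\mathcal E,\ V<\tfrac18\sqrt{\kappa^3\ell}\Big)\le\frac{64}{\kappa^3\ell}.$$

*(iii) For every $t>0$,*

$$P\Big(\mathcal E,\ |\hat\beta-\beta|>\frac{16t\sigma}{\sqrt{\kappa^3\ell}}\Big)\le\frac1{t^2}+\frac{64}{\kappa^3\ell}.$$

The proofs of all theorems are in the supplementary material below. The first inequality in (ii) is deterministic. It applies equally to an $F$-test, a higher criticism test or a permutation test based on a random forest. The numerical constants are conservative.

The instrument is a form of model averaging. Weight every possible exposure vector by its null probability times $\phi+\alpha$. The resulting forecast of $D_i$ from the earlier exposures is $p+p(1-p)b_i$.

Knowledge of $p$ is unnecessary for the rate in Theorem 1 if $\phi$ has conditional size at most $\alpha$ for every $p$, as permutation tests do. Use the multiple $\hat p$ of $n^{-1/2}$ nearest to $\bar X$. With probability at least $1-1/(4K^2)$, it is one of at most $2K+2$ nonrandom values. The martingale bounds in the proof apply to each value, and $|(\bar X-\hat p)\sum_iw_i|\le1/2$. A union bound therefore gives the same rate with larger constants.

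### 2.2 From Estimators to Tests: Bounded Exposure

We next reverse the construction.

**Theorem 2** *Assume (C1) and (C2). Let $0<\eta<1$ and $0<\delta\le\sigma\sqrt\eta/6$. Suppose that some estimator satisfies $P(|\tilde\beta-\beta|>\delta)\le\gamma$ over $(1-\eta)\mathcal M$. Then there is a relevance test with power at least $1-8\gamma$ over $\mathcal M$ and level at most*

$$\exp\{-\eta\sigma^2/(36\delta^2)\}.$$

Together, the two conversions give our main result. Let $\ell^*(\mathcal M,\gamma)$ be the supremum of $\log(1/\text{level})$ among tests with power at least $1-\gamma$. Let $\delta^*(\mathcal M,\gamma)$ be the infimum of the $\delta$ for which some estimator satisfies $P(|\tilde\beta-\beta|>\delta)\le\gamma$ over $\mathcal M$.

**Theorem 3** *Assume (C1) and (C2). Let $\mathcal M_n$ be arbitrary nonempty classes of first stages, and fix $\eta\in(0,1)$.*

*(i) $\mathcal M_n$ is detectable if and only if there are confidence sets with the following two properties. Their coverage tends to one uniformly over all laws satisfying (C1) and (C2), including those with $m=0$. Their diameter tends to zero in probability over $\mathcal M_n$.*

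*(ii) If $\mathcal M_n$ is detectable, then $\beta$ is consistently estimable over $\mathcal M_n$. If $\beta$ is consistently estimable over $(1-\eta)\mathcal M_n$, then $\mathcal M_n$ is detectable.*

*(iii) Both implications in (ii) remain true when tests and estimators must run in randomized polynomial time and come with computable, vanishing error bounds.*

*(iv) Let $0<\gamma<1/4$ and $\ell_n^*=\ell^*(\mathcal M_n,\gamma)$. There is a constant $C=C(p,\gamma)$ such that*

$$\delta^*(\mathcal M_n,4\gamma)\le\frac{C\sigma}{\sqrt{\ell_n^*}}\quad\text{whenever }\ell_n^*\ge C,$$

*and, for every $n$,*

$$\delta^*\big((1-\eta)\mathcal M_n,\gamma/8\big)\ge\frac{\sigma\sqrt\eta}{6\sqrt{\max(1,\ell_n^*)}}.$$

Since $\eta$ is arbitrary, a sharp detection threshold for the amplitude of $m$ is also the estimation threshold, with the same constant. Part (iv) shows that the detection exponent $\ell_n^*$ takes the place of the concentration parameter for a general class. By part (iii), computational barriers to detection are also barriers to estimating $\beta$.

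### 2.3 From Tests to Instruments: Gaussian Exposure

For continuous exposures we use the classical weak-instrument model, with centred variables and jointly normal reduced-form errors of known, nonsingular covariance. Rescaling $X$ and $Y$ and subtracting a multiple of $X$ from $Y$ changes $\beta$ affinely and gives the following form.

(C3) Given $\mathbf Z$, the vectors $\mathbf X\sim N(\mathbf m,I_n)$ and $\mathbf Y\sim N(\beta\mathbf m,I_n)$ are independent, where $\mathbf m=(m(\mathbb Z_1),\dots,m(\mathbb Z_n))^\top$.

Tests are now functions of $(\mathbf X,\mathbf Z)$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 4** *Assume (C3).*

*(i) Let $\phi$ be any test with conditional size $\alpha\in(0,1)$. There are statistics $U,V$, computed from the data and independent auxiliary noise, such that $V\sim N(0,1)$ when $\mathbf m=0$ and, for every $\mathbf m$ and $\beta$,*

$$\frac{U-\beta V}{\sqrt{1+\beta^2}}\sim N(0,1),\qquad \{V>z_\alpha\}=\{\phi=1\}\ \text{ almost surely}. \tag{4}$$

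*(ii) Let $0<\eta<1$ and $0<\delta\le\sqrt\eta/3$. Suppose that $P(|\tilde\beta-\beta|>\delta)\le\gamma$ over $\sqrt{1-\eta}\,\mathcal M$ and $|\beta|\le1$. Then some test has power at least $1-8\gamma$ over $\mathcal M$ and level at most $\exp\{-\eta/(18\delta^2)\}$.*

*Consequently, Theorem 3(ii) holds under (C3) with $|\beta|\le1$.*

Thus every first-stage test is the $t$-test of one instrument. The set $\{b:|U-bV|\le z_{\gamma/2}\sqrt{1+b^2}\}$, of the type introduced by Anderson and Rubin (1949), has exact coverage $1-\gamma$. When $\alpha<1/2$ and the test rejects,

$$|U/V-\beta|\le\sqrt{1+\beta^2}\,|N|/z_\alpha,$$

where $N$ is the standard normal variable in (4). This is the guarantee given by a significant first stage in a just-identified model. If $\phi$ is already the one-sided $t$-test of a fixed instrument, the construction returns that instrument.

## 3 Model Averaging and Model Selection

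We return to (C1) and (C2) and study a sparse additive version of the high-dimensional problem of Chen, Jiang and Li (2023).

(C4) $Z_1,\dots,Z_d$ are independent and uniform on $[0,1]$. The basis $\mathbf B:[0,1]\to\mathbb R^J$ is fixed and bounded, with mean zero and identity covariance. For a fixed $a\in(1/2,1)$ and $s=\lfloor d^{1-a}\rfloor$, we have $d\to\infty$ and $s^2\log d/n\to0$.

Standardized splines satisfy (C4), and $d$ may be much larger than $n$. For $r>0$, let $\mathcal S_n(r)$ consist of the functions

$$m(\mathbb Z)=\sum_{k\in S}\theta_k^\top\mathbf B(Z_k),\qquad |S|=s,\qquad |\theta_k|^2=\frac{2r\,p(1-p)\log d}{n}.$$

These satisfy $\|m\|_\infty\to0$. Define

$$r^*(a)=\begin{cases}a-1/2,&a\le3/4,\\(1-\sqrt{1-a})^2,&a>3/4.\end{cases}$$

This is the detection boundary of Ingster (1997) and Donoho and Jin (2004). It also occurs in sparse regression (Ingster, Tsybakov and Verzelen, 2010; Arias-Castro, Candès and Plan, 2011). Gayraud and Ingster (2012) study detection of sparse additive functions in white noise.

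For $r>r^*(a)$, choose $\eta>0$ with $r_1=(1-\eta)r>r^*(a)$, and put $u=\min(4r_1,1)$. Use the first $n_1=\lfloor(1-\eta)n\rfloor$ observations to compute the marginal fits and their weights:

$$\hat\theta_k=\frac1{n_1}\sum_{i\le n_1}(D_i-p)\mathbf B(Z_{ik}),\qquad \omega_k=\frac{1\{n_1|\hat\theta_k|^2>2u\,p(1-p)\log d\}}{|\hat\theta_k|}.$$

Run IV regression with an intercept on the remaining observations, using the instrument

$$\hat m(\mathbb Z)=\sum_{k=1}^d\omega_k\,\hat\theta_k^\top\mathbf B(Z_k). \tag{5}$$

The threshold is the one found by Donoho and Jin (2009) for classification. Screening on a separate sample is also studied by Ye, Shao and Kang (2021).

**Theorem 5** *Assume (C1), (C2) and (C4).*

*(i) If $r<r^*(a)$, no estimator of $\beta$ is consistent over $\mathcal S_n(r)$.*

*(ii) If $r>r^*(a)$, the estimator based on (5) has error $O_p(d^{-c})$ over $\mathcal S_n(r)$ for some $c>0$.*

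*(iii) Suppose that $r<(1-\sqrt{1-a})^2$. Let $X$ be binary, let $Y$ be independent noise, let all nonzero $\theta_k$ be the same positive multiple of the first coordinate vector, and draw $S$ uniformly. With probability tending to one, any rule that selects at most $d^{o(1)}$ instruments selects no member of $S$.*

For $1/2<a<3/4$, the interval

$$a-1/2<r<(1-\sqrt{1-a})^2$$

is nonempty. Throughout it, model averaging estimates the causal effect consistently, although no method can reliably name one relevant instrument.

## SUPPLEMENTARY MATERIAL

### Proof of Theorem 1

*Part (i).* We have

$$\sum_iw_i^2=q\sum_i\frac{Q_i-Q_{i-1}}{(q+Q_i)^2}\le q\int_0^\infty\frac{dx}{(q+x)^2}=1.$$

Each $w_i$ is determined by $\mathbf Z$, the simulation noise and the earlier observations. Hence $\sum_iw_i\epsilon_i$ is a martingale with second moment at most $\sigma^2$. Also $|\bar\epsilon\sum_iw_i|\le\sqrt n|\bar\epsilon|$, which has second moment at most $\sigma^2$. Since $U-\beta V=\sum_iw_i\epsilon_i-\bar\epsilon\sum_iw_i$, part (i) follows.

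*Part (ii).* Put $H_i=h_i+\alpha$ and $M_i=\log(H_i/\alpha)\ge0$. The identity $h_{i-1}=ph_i^1+(1-p)h_i^0$ gives

$$H_i/H_{i-1}=1+b_i(D_i-p)\in(0,1/\kappa].$$

For $0<y\le1/\kappa$,

$$y-1-\log y=\int_1^y\frac{x-1}x\,dx\ge\frac\kappa2(y-1)^2.$$

Because $|D_i-p|\ge\kappa$, we obtain, with $c=\kappa^3/4$,

$$b_i(D_i-p)\ge M_i-M_{i-1}+2cb_i^2.$$

On $\mathcal E$ we have $\hat b_i^2\le2b_i^2+2/n^2$, and therefore

$$\hat b_i(D_i-p)\ge M_i-M_{i-1}+c\hat b_i^2-2/n. \tag{6}$$

Multiply (6) by the nonincreasing sequence $a_i=1/(q+Q_i)$ and sum. On $\mathcal E$, $M_0\le\log2$ and $M_n\ge\ell$. Summation by parts gives

$$\sum_ia_i(M_i-M_{i-1})=a_nM_n-a_1M_0+\sum_{i<n}(a_i-a_{i+1})M_i\ge\ell a_n-\frac{\log2}q.$$

Also $\sum_ia_i\hat b_i^2\ge Q_na_n$. Since $q=\ell/c$, we have $(\ell+cQ_n)a_n=c$. Thus

$$\sum_iw_i(D_i-p)\ge\sqrt q\Big(c-\frac3q\Big)=\sqrt{c\ell}\Big(1-\frac3\ell\Big)\ge\frac14\sqrt{\kappa^3\ell}.$$

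Finally,

$$\sum_iw_i(D_i-p)-V=\sum_iw_i(D_i-X_i)+(\bar X-p)\sum_iw_i.$$

The first term on the right is a martingale with $L^2$ norm at most $1/2$. The second is bounded in absolute value by $\sqrt n|\bar X-p|$, whose $L^2$ norm is at most $1/2$. Chebyshev's inequality completes (ii).

*Part (iii).* Combine (i) and (ii) with $\hat\beta-\beta=(U-\beta V)/V$. ∎

### Proof of Theorem 2

From $(\mathbf D,\mathbf Z)$ we build a synthetic IV sample, indexed by $\rho\in[0,1]$. Draw independent labels $I_i\sim\mathrm{Bernoulli}(\eta)$.

- If $I_i=0$, set $X_i'=D_i$ and $Y_i'=0$.
- If $I_i=1$, draw a fresh $X_i'\sim\mathrm{Bernoulli}(p)$ and set $Y_i'=\sigma\zeta_i/(2\sqrt\eta)$. Here $\zeta_i=\pm1$ is drawn with conditional mean $\rho(D_i-p)$.

Then

$$E(X'\mid\mathbb Z)=p+(1-\eta)m,\qquad E(Y'\mid\mathbb Z)=\tfrac12\sigma\sqrt\eta\,\rho m.$$

The synthetic effect is therefore $\beta_\rho=\sigma\sqrt\eta\,\rho/\{2(1-\eta)\}$. Take

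$$\rho=\frac{6\delta(1-\eta)}{\sigma\sqrt\eta}\le1,$$

so that $\beta_\rho=3\delta$, while $\beta_0=0$. For either value, the error $Y'-\beta(X'-p)$ has conditional mean zero and conditional standard deviation at most $\sigma/2+3\delta/2\le\sigma$. Both synthetic laws thus belong to the model over $(1-\eta)\mathcal M$.

Let $\mathcal C=(\mathbf Z,\mathbf I,\mathbf X')$, and let $G$ be the event that the estimator exceeds $3\delta/2$ on the synthetic sample. Let $\pi_0$ be the probability of $G$ given $\mathcal C$ when the signs are fair. Let $\pi_1$ be its probability given $(\mathcal C,\mathbf D)$ when the signs use $\rho$. Both are functions of observed quantities. Reject when

$$\pi_0\le1/4\quad\text{and}\quad\pi_1\ge3/4.$$

Under every first stage in $\mathcal M$, $E\pi_0\le\gamma$ and $E(1-\pi_1)\le\gamma$. Markov's inequality gives power at least $1-8\gamma$.

Now let $m=0$ and condition on $\mathcal C$. The $D_i$ with $I_i=1$ are independent Bernoulli$(p)$ variables. Suppose that the rejection event has conditional probability $\pi>0$. Conditioning further on rejection gives these variables a law whose Kullback–Leibler divergence from the null is $\log(1/\pi)$. Let $\nu$ be the resulting law of the signs. The event $G$ has probability at least $3/4$ under $\nu$ and at most $1/4$ under fair signs. By Pinsker's inequality,

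$$\mathrm{KL}(\nu\,\|\,\text{fair})\ge1/2.$$

A single Bernoulli$(x)$ input produces a sign with mean $\rho(x-p)$. The divergence of that sign from a fair sign is at most its chi-squared divergence, which equals

$$\rho^2(x-p)^2\le\tfrac12\rho^2\,\mathrm{KL}\{\mathrm{Bernoulli}(x)\,\|\,\mathrm{Bernoulli}(p)\}.$$

Apply the chain rule to the signs. By convexity, each term can only increase if we condition on the earlier inputs in place of the earlier signs. Applying the last display and then the chain rule to the inputs yields

$$\mathrm{KL}(\nu\,\|\,\text{fair})\le\tfrac12\rho^2\log(1/\pi).$$

Hence $\pi\le\exp(-1/\rho^2)\le\exp\{-\eta\sigma^2/(36\delta^2)\}$. ∎

### Proof of Theorem 3

Suppose that $\phi$ has level at most $\alpha^2$ and power at least $1-\gamma$. The variable $h_0$ depends only on $\mathbf Z$, and $Eh_0\le\alpha^2$. Taking $\hat b_i=b_i$ therefore gives

$$P(\mathcal E^c)\le\gamma+\alpha\quad\text{over }\mathcal M_n. \tag{7}$$

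*Parts (i) and (ii).* If $\mathcal M_n$ is detectable, choose $\alpha_n\to0$ and $\gamma_n\to0$ in (7). Theorem 1 gives a consistent estimator. Its confidence set with noncoverage probability $\{\log(1/\alpha_n)\}^{-1/2}$ has vanishing diameter.

Conversely, given confidence sets as in (i), apply them to $X=D$ and $Y=0$. When $m=0$, this law satisfies (C2) both with $\beta=0$ and with $\beta=\sigma$. Reject unless the set contains both values. The level tends to zero by coverage, and the power tends to one because the diameter vanishes.

A consistent estimator over $(1-\eta)\mathcal M_n$ satisfies the hypothesis of Theorem 2 with some $\delta_n,\gamma_n\to0$. This proves the remaining implication.

*Part (iii).* Increase $\alpha_n$ if necessary so that $\alpha_n\ge1/n$. As a function of $(h_i^0,h_i^1)\in[0,1]^2$, the ratio (2) is bounded by $1/\kappa$ and is $2/(\kappa\alpha)$-Lipschitz in the maximum norm. Estimate these $2n$ probabilities by simulation, each to accuracy $\kappa\alpha/(2n)$. By Hoeffding's inequality, $O(n^3\alpha^{-2}\log n)$ calls to $\phi$ suffice with probability at least $1-1/n$. This adds at most $1/n$ to (7).

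In the other direction, estimate $\pi_0$ and $\pi_1$ from $n$ simulations each. Reject when $\hat\pi_0\le5/16$ and $\hat\pi_1\ge11/16$. Both estimates are accurate to $1/16$, except with probability $4e^{-n/128}$. On the accurate event, this test rejects whenever the original test does, and rejection implies $\pi_0\le3/8$ and $\pi_1\ge5/8$. The proof of Theorem 2 now gives level at most $e^{-1/(4\rho^2)}+4e^{-n/128}$ and power at least $1-8\gamma-4e^{-n/128}$.

*Part (iv).* The exponent $\ell_n^*$ is finite because every likelihood ratio is at most $\kappa^{-n}$. Choose a test of power at least $1-\gamma$ and level at most $e^{-\ell_n^*/2}$. Use (7) with $\ell=\ell_n^*/4$, and Theorem 1(iii) with $t=\gamma^{-1/2}$. The total error probability is at most $2\gamma+e^{-\ell}+64/(\kappa^3\ell)$, which is at most $4\gamma$ for large $\ell_n^*$. This proves the upper bound.

If the lower bound failed, Theorem 2 would produce a test of power at least $1-\gamma$ with exponent greater than $\ell_n^*$. ∎

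### Proof of Theorem 4

*Part (i).* Condition on $\mathbf Z$. For $0\le t\le1$, define $\mathbf X(t)$ and $\mathbf Y(t)$ by adding independent standard Brownian bridges to $t\mathbf X$ and $t\mathbf Y$. These are independent Brownian motions with drifts $\mathbf m$ and $\beta\mathbf m$, and they end at the observed data.

For $t<1$ put

$$h(t,x)=E\phi(x+\sqrt{1-t}\,\mathbf N),\qquad \psi=\Phi^{-1}(h),$$

where $\mathbf N\sim N(0,I_n)$. Then $0<h<1$, $h$ is smooth, and $\partial_th+\frac12\Delta h=0$. Consequently,

$$\partial_t\psi+\tfrac12\Delta\psi=\tfrac12\psi|\nabla\psi|^2.$$

Evaluate $\psi$ along $\mathbf X(t)$, and set

$$A_t=\int_0^t|\nabla\psi_{t'}|^2\,dt',\qquad w_t=e^{-A_t/2}\nabla\psi_t.$$

Then $\int_0^t|w_{t'}|^2dt'=1-e^{-A_t}$. Itô's formula and $\psi_0=-z_\alpha$ give

$$V_t:=\int_0^tw_{t'}^\top d\mathbf X(t')=z_\alpha+e^{-A_t/2}\psi_t. \tag{8}$$

Suppose first that $\mathbf m=0$. The martingale $h(t,\mathbf X(t))$ converges to $\phi(\mathbf X)$. Hence $\psi_t\to+\infty$ on $\{\phi=1\}$ and $\psi_t\to-\infty$ on $\{\phi=0\}$. The martingale $V_t$ is bounded in $L^2$, so it has a finite limit $V$. By (8), this forces $A_t\to\infty$, that is,

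$$\int_0^1|w_t|^2dt=1.$$

A continuous martingale starting at zero with total quadratic variation one ends at a standard normal variable. Thus $V\sim N(0,1)$. Equation (8) also gives $V\ge z_\alpha$ on $\{\phi=1\}$ and $V\le z_\alpha$ on $\{\phi=0\}$, and equality has probability zero.

By the Cameron–Martin theorem, the path laws for all $(\mathbf m,\beta)$ are equivalent. The almost sure statements above therefore hold for every parameter value.

Define $U=\int_0^1w_t^\top d\mathbf Y(t)$. The process $\{\mathbf Y(t)-\beta\mathbf X(t)\}/\sqrt{1+\beta^2}$ is a standard Brownian motion in the joint filtration. Integrating $w_t$ against it gives total quadratic variation one, which proves (4).

*Part (ii).* With independent standard normal vectors $\mathbf N,\mathbf N'$, put

$$\mathbf X'=\sqrt{1-\eta}\,\mathbf X+\sqrt\eta\,\mathbf N,\qquad \mathbf X''=\sqrt\eta\,\mathbf X-\sqrt{1-\eta}\,\mathbf N,$$

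$$\mathbf Y'=\rho\mathbf X''+\sqrt{1-\rho^2}\,\mathbf N'.$$

Given $\mathbf Z$, the vectors $\mathbf X'$ and $\mathbf X''$ are independent; this is the splitting device used, for example, by Rasines and Young (2023). The pair $(\mathbf X',\mathbf Y')$ satisfies (C3) with first stage $\sqrt{1-\eta}\,m$ and effect $\rho\sqrt{\eta/(1-\eta)}$.

Choose $\rho=3\delta\sqrt{(1-\eta)/\eta}\le1$. Repeat the proof of Theorem 2 with $\mathcal C=(\mathbf Z,\mathbf X')$, inputs $\mathbf X''$ and outputs $\mathbf Y'$. The channel $x\mapsto\rho x+\sqrt{1-\rho^2}\,\mathbf N'$ contracts divergence from $N(0,I_n)$ by the factor $\rho^2$ (Bakry, Gentil and Ledoux, 2014, Theorem 5.2.1, applied to the Ornstein–Uhlenbeck semigroup). Hence $1/2\le\rho^2\log(1/\pi)$, which gives the stated level.

For the last assertion, Markov's inequality shows that a test of vanishing level has conditional size tending to zero in probability. Part (i) then gives a consistent estimator, and part (ii) gives the converse. ∎

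### Proof of Theorem 5

Put $v=\sqrt{p(1-p)}$ and $\xi_i=(D_i-p)/v$. Given the $\xi_i$, the instrument vectors are independent, with densities $1+\xi_im(z)/v$. Let

$$T_k=n_1^{-1/2}\sum_{i\le n_1}\xi_i\mathbf B(Z_{ik}).$$

Write $e_k=\theta_k/|\theta_k|$ for $k\in S$ and $e_k=0$ otherwise.

With probability tending to one, $|n_1^{-1}\sum_{i\le n_1}\xi_i^2-1|\le n^{-1/4}$. On this event, a Taylor expansion gives, for each fixed $x\in\mathbb R^J$,

$$\log E\{\exp(\sqrt{2\log d}\,x^\top T_k)\mid\xi\}=2\log d\,\{\sqrt{r_1}\,x^\top e_k+|x|^2/2+o(1)\}.$$

We apply the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). For the variable $T_k/\sqrt{2\log d}$, it gives the bound

$$d^{-\inf_{x\in A}|x-\sqrt{r_1}e_k|^2+o(1)} \tag{9}$$

on the conditional probability of a set $A$, from above if $A$ is closed and from below if $A$ is open. The bounds are uniform for the sets used below, since the argument applies along every sequence of parameters after rotating $e_k$ to a fixed direction. They also hold with $n_1=n$ and $r_1=r$.

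*Part (i).* By Theorem 3(ii), it suffices to show that $\mathcal S_n(r)$ is undetectable for every $r<r^*(a)$. Indeed, $\mathcal S_n(r)=(1-\eta)\mathcal S_n\{r/(1-\eta)^2\}$, and we may take $\eta$ small.

Let $B$ be the first basis function, and put $\tau=\sqrt{2r\log d}$ and $t=\sqrt{2\log d}$. Draw $S$ uniformly and take $m=vg_S$, where

$$g_S=\tau n^{-1/2}\sum_{k\in S}B(Z_k).$$

The likelihood ratio with respect to the null is $L_S=\prod_i\{1+\xi_ig_S(\mathbb Z_i)\}$. In this part, $T_k$ denotes the first coordinate of the statistic computed from all $n$ observations.

If $r\le1/4$, let $A_S$ be the whole sample space. If $r>1/4$, let $A_S=\{T_k\le t\text{ for all }k\in S\}$. In the second case $r<(1-\sqrt{1-a})^2$, so (9) gives

$$P_S(A_S^c)\le o(1)+s\,d^{-(1-\sqrt r)^2+o(1)}\to0.$$

For two supports $S,S'$ put

$$j=|S\cap S'|,\qquad \lambda=(2\tau-t)_+,\qquad y=\lambda n^{-1/2}\sum_{k\in S\cap S'}B(Z_k).$$

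Then

$$E_0(L_SL_{S'}1_{A_S})\le e^{j\lambda t}\big[E_0\{(1+\xi g_S)(1+\xi g_{S'})e^{-\xi y}\}\big]^n.$$

The functions $g_S,g_{S'},y$ tend to zero uniformly. Independence and centring give

$$E_0\{(1+\xi g_S)(1+\xi g_{S'})(1-\xi y)\}=1+\frac jn(\tau^2-2\tau\lambda)+O\{j(\log d/n)^{3/2}\}.$$

The remainder of the exponential contributes at most $\{1+o(1)\}j\lambda^2/(2n)$. It follows that

$$E_0(L_SL_{S'}1_{A_S})\le d^{\,j\{\chi_0+o(1)\}},\qquad \chi_0=2r-(2\sqrt r-1)_+^2.$$

The condition $r<r^*(a)$ implies $\chi_0<2a-1$.

For independent uniform supports, $j$ is hypergeometric. Comparison with the binomial law (Hoeffding, 1963, Theorem 4) gives $Ex^j\le\exp(xs^2/d)$ for $x\ge1$. Hence the average of $L_S1_{A_S}$ over $S$ has second moment at most $1+o(1)$, and its mean tends to one. The mixture of alternatives therefore converges to the null in total variation.

*Part (ii).* Condition on the $\xi_i$ of the first subsample, on the event specified before (9). Define

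$$W_k=1\{|T_k|^2>2u\log d\}\frac{e_k^\top T_k}{|T_k|},\qquad \chi=1-a-(\sqrt u-\sqrt{r_1})_+^2.$$

The choice of $u$ and the inequality $r_1>r^*(a)$ give

$$\chi>(1-u)/2\ge0. \tag{10}$$

For $k\in S$, apply (9) to the open set $\{|x|>\sqrt u,\ e_k^\top x>|x|/2\}$. Its exponent is $(\sqrt u-\sqrt{r_1})_+^2$, the same as that of $\{|x|\ge\sqrt u\}$. Negative values of $W_k$ arise only from $\{|x|\ge\sqrt u,\ e_k^\top x\le0\}$, which has the strictly larger exponent $u+r_1$. Thus

$$\sum_{k\in S}EW_k=d^{\chi+o(1)},\qquad \sum_{k\in S}EW_k^2\le d^{\chi+o(1)}.$$

Put $g_k=\theta_k^\top\mathbf B(Z_k)/v$. For distinct $k,l\in S$, the joint density of $(Z_{ik},Z_{il})$ divided by the product of its marginals is

$$\frac{1+\xi_i(g_k+g_l)}{(1+\xi_ig_k)(1+\xi_ig_l)}=1+O(\log d/n).$$

The chi-squared divergence of the two full columns from independence is consequently $O(\log^2d/n)$. By the Cauchy–Schwarz inequality,

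$$|\mathrm{Cov}(W_k,W_l)|\le C(\log d/\sqrt n)(EW_k^2\,EW_l^2)^{1/2}.$$

Condition (C4) now gives $\mathrm{Var}(\sum_{k\in S}W_k)\le d^{\chi+o(1)}$. Since $\chi>0$, we have $\sum_{k\in S}W_k\ge d^{\chi-o(1)}$ with probability tending to one.

Let $K$ be the number of nonzero weights. By (9), $EK\le d^{\max(1-u,\chi)+o(1)}$. Integrating over a fresh instrument vector gives

$$E\hat m=0,\qquad E\hat m^2=K,\qquad E(\hat mm)=\sum_{k\in S}|\theta_k|W_k.$$

Put $f=\hat m/\sqrt K$. By Markov's inequality and (10), there is $c>0$ such that $\sqrt n\,E(fm)\ge d^c$ with probability tending to one.

On the remaining $n_2=n-n_1$ observations, with means taken over that subsample, Chebyshev's inequality gives

$$n_2^{-1/2}\sum_if(\mathbb Z_i)(X_i-\bar X)=\sqrt{n_2}\,E(fm)+O_p(1),$$

$$n_2^{-1/2}\sum_if(\mathbb Z_i)(\epsilon_i-\bar\epsilon)=O_p(1).$$

The estimation error is the second quantity divided by the first, which proves (ii).

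*Part (iii).* Use the laws $P_S$ of part (i); the independent outcome carries no information. For $k\in S$,

$$\Lambda=\frac{dP_S}{dP_{S\setminus k}}=\prod_i(1+x_i),\qquad x_i=\frac{\xi_ig_{\{k\}}(\mathbb Z_i)}{1+\xi_ig_{S\setminus k}(\mathbb Z_i)}.$$

Under $P_{S\setminus k}$, the $x_i$ are independent and uniformly $o(1)$, with mean zero and variance $\{1+o(1)\}\tau^2/n$. For fixed $b>0$, it follows that

$$E_S\Lambda^b=E_{S\setminus k}\Lambda^{1+b}\le d^{rb(1+b)+o(1)}.$$

The assumption on $r$ implies $r<a$ and $(a-r)^2/(4r)>1-a$. Choose $a'\in(r,a)$ with $(a'-r)^2/(4r)>1-a$. Markov's inequality with $b=(a'-r)/(2r)$ gives $P_S(\Lambda>d^{a'})=o(1/s)$.

For any selected set $\hat S$, therefore,

$$P_S(k\in\hat S)\le o(1/s)+d^{a'}P_{S\setminus k}(k\in\hat S).$$

Sum over $k\in S$ and average over $S$. Since $\binom d{s-1}/\binom ds=s/(d-s+1)$,

$$E|\hat S\cap S|\le o(1)+d^{a'}\frac{s}{d-s+1}\,d^{o(1)}\to0.\qquad\blacksquare$$
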